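\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{support}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{CO}[theorem]{Corollary}
\newtheorem{LE}[theorem]{Lemma}
\newtheorem{CN}[theorem]{Conjecture}
\newtheorem{EG}[theorem]{Example}
\newtheorem{DE}[theorem]{Definition}
\newcounter{claimnb}[theorem]
\newtheorem{claim}[claimnb]{Claim}
\newenvironment{cproof}
{\begin{proof}[Proof of Claim]\renewcommand{\qedsymbol}{$\Diamond$}}
{\end{proof}}

\title{Small primes suffice for packing in ideal clutters}
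\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $0,1$ matrix is \emph{ideal} if its set covering polyhedron is integral. Seymour conjectured in 1975 that the dual packing program of an ideal matrix always has a dyadic optimal solution. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el proposed the weaker conjecture that no prime larger than the optimal value $\tau$ is needed in the denominators. We prove their conjecture up to a subpolynomial factor: for every ideal matrix with $n$ columns, the primes up to $\tau\cdot n^{o(1)}$ suffice. The primes up to $2\sqrt n$ also suffice, so the conjecture holds as stated whenever $\tau\geq 2\sqrt n$. Such a solution can be found in polynomial time even if the matrix is given only by an optimization oracle. These results follow from a theorem on the lattice generated by the vertices of a $0,1$ polytope defined by covering inequalities and linear equations. For these polytopes our bound is best possible up to the factor $n^{o(1)}$.
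\end{abstract}

\section{Introduction}

A rational number is \emph{dyadic} if its denominator is a power of $2$. More generally, for a real number $L\geq 2$, it is \emph{$[L]$-adic} if its denominator has no prime factor larger than $L$. The same terms apply to a vector when they apply to each of its entries.

Let $A$ be a $0,1$ matrix with $n\geq 2$ columns and no zero row. It is \emph{ideal} if every vertex of $\{x: Ax\geq \1,\ x\geq \0\}$ is integral; its minimal rows then form an \emph{ideal clutter}. For $c\in\Z^n_+$, consider the \emph{fractional packing problem}
\begin{equation}\label{packing}\tag{D}
\tau_c:=\max\left\{\1^\top y: A^\top y\leq c,\ y\geq \0\right\}.
\end{equation}
When $A$ is ideal, duality shows that $\tau_c$ is an integer, although \eqref{packing} need not have an integral optimal solution. Which denominators are unavoidable? Seymour's dyadic conjecture predicts that powers of $2$ always suffice; see \cite[\S79.3e]{Schrijver}. It is one of the motivations for the theory of dyadic linear programming developed by Abdi, Cornu\'ejols, Guenin and Tun\c{c}el, whose paper ends with the following weakening.

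\begin{CN}[{\cite[Conjecture 6.1]{DLP}}]\label{conj}
If $A$ is ideal and $\tau_c\geq 2$, then \eqref{packing} has a $[\tau_c]$-adic optimal solution.
\end{CN}

Most of what is known concerns matrices that come from graphs. Seymour's conjecture holds for dicuts and $T$-cuts (see \cite{Schrijver}), for ideal clutters of odd circuits \cite{GG}, for $T$-joins \cite{ACP}, and for dijoins \cite{GH}, where Conjecture~\ref{conj} had been verified earlier by Hwang \cite{Hwang}. For an arbitrary ideal matrix, dyadic optimal solutions are known to exist when $\tau_c=2$ \cite{Clean}, and when the intersection of every row with every minimal cover has size $1$ or $2^i+1$ \cite[Theorem 5.1]{GT}. Alghasi, Guenin and Tun\c{c}el \cite{AGT} recently treated binary clutters with an optimal vertex of low degeneracy. Without any such hypothesis, the reasoning of \cite{GT} yields an $[n]$-adic optimal solution, and we know of no better general bound, even for $\tau_c=3$.

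Our main result applies to every ideal matrix and every weight vector. Define
\[
L(\tau,n):=\min\left\{2\sqrt n,\ \ \min_{k=1,2,\ldots}\ \bigl(7\lceil\ln n\rceil\bigr)^{k+1}\bigl(\tau+n^{1/k}\bigr)\right\}.
\]

\begin{theorem}\label{main}
Let $A$ be an ideal matrix with $n$ columns, and let $c\in\Z^n_+$. Then \eqref{packing} has an $[L(\tau_c,n)]$-adic optimal solution.
\end{theorem}

Taking $k=\bigl\lceil\sqrt{\ln n/\ln\ln n}\,\bigr\rceil$, taking $k=\lceil 1/\epsilon\rceil$, and using the term $2\sqrt n$, respectively, gives the three statements below.

\begin{CO}\label{main-co}
Let $A$ be an ideal matrix with $n$ columns, and let $c\in\Z^n_+$ satisfy $\tau_c\geq 1$.
\begin{enumerate}[\;\;(a)]
\item \eqref{packing} has an $[L]$-adic optimal solution with $L\leq\tau_c\cdot e^{(2+o(1))\sqrt{\ln n\,\ln\ln n}}=\tau_c\cdot n^{o(1)}$.
\item If $\tau_c\geq n^\epsilon$, where $0<\epsilon\leq 1$, then we may take $L\leq \tau_c\cdot(7\lceil\ln n\rceil)^{O(1/\epsilon)}$.
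\item If $\tau_c\geq 2\sqrt n$, then Conjecture~\ref{conj} holds for $A$ and $c$.
\end{enumerate}
\end{CO}

We do not remove the factor $n^{o(1)}$, so Conjecture~\ref{conj} remains open in the range $3\leq\tau_c<2\sqrt n$. Seymour's conjecture also remains open.

The proof for $T$-joins rests on Lov\'asz's description of the lattice generated by the perfect matchings of a graph \cite{Lovasz87}, and related lattices for dijoins are studied in \cite{ACLS}. Theorem~\ref{main} also rests on a lattice theorem, but there is no graph to work with. Instead we use the following observation. If a covering inequality is tight at a point whose nonzero entries are all at least $1/p$, then it involves at most $p$ of those entries, and this is too few to introduce the prime $p$. It would therefore be enough to descend from a face to a vertex, one dimension at a time, through faces that contain such points. The difficulty is that setting one coordinate to zero can force many others to be very small, and there may be $n$ coordinates to remove. We avoid accumulating these losses by searching for a single step at which the prime $p$ appears. One round of the search divides the number of coordinates in question by $n^{1/k}$, and it costs a multiplicative factor of only $O(\ln n)$.

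The paper is organized as follows. In Section~\ref{sec-foundation}, we state the lattice theorem, derive Theorem~\ref{main} from it using the density theorem of \cite{DLP}, and give three ways of passing from a face to a larger one. In Section~\ref{sec-bound}, we prove the lattice theorem. We also show there that if \eqref{packing} has a unique optimal solution, then the primes up to $2\tau_c-2$ suffice. In Section~\ref{sec-algorithm}, we turn the proof into a polynomial algorithm that does not need the rows of $A$ to be listed. In Section~\ref{sec-examples}, we give examples showing that the lattice theorem is nearly tight. Section~\ref{sec-conclusion} discusses open questions.

\section{Foundational results}\label{sec-foundation}

Throughout, $E$ is a set of $n\geq 2$ \emph{elements}, and $\ell:=\lceil\ln n\rceil$. We identify a subset of $E$ with its incidence vector, and write $x(B):=\sum_{e\in B}x_e$. The \emph{support} of a set of vectors is the union of their supports.

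\subsection{Covering polytopes and their lattices}

\begin{DE}
A \emph{covering polytope} is a nonempty polytope with $0,1$ vertices that can be written as
\[
P=\left\{x\in\cA:\ x\geq\0,\ \ x(B)\geq 1\ \ \forall B\in\cB\right\},
\]
where $\cB$ is a family of subsets of $E$, and $\cA\subseteq \R^E$ is an affine subspace contained in the hyperplane $\{x:x(B_0)=1\}$ for some $B_0\subseteq E$. For an integer $r\geq 1$, a face $F$ of $P$ is \emph{$r$-deep} if it contains a point $x$ with $x_e\geq 1/r$ for all $e\in\supp(F)$.
\end{DE}

Given such a polytope, we use the integral linear forms
\[
h(z):=z(B_0)\qquad\text{and}\qquad s_B(z):=z(B)-h(z)\quad (B\in\cB).
\]
Since $h=1$ on $P$, every vertex is a nonempty set, and $\dim\spn(F)=\dim(F)+1$ for every nonempty face $F$. If $\dim(F)\geq 1$, then each facet of $F$ is obtained by imposing one equation of the form $x_e=0$ or $s_B(x)=0$.

For a face $F$, let $Z(F):=\spn(F)\cap\Z^E$. Denote by $\Lambda(P)$ the set of integer combinations of the vertices of $P$. This is a subgroup of $Z(P)$ of full rank, and we call $[Z(P):\Lambda(P)]$ the \emph{index} of $P$. Here is the lattice theorem.

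\begin{theorem}\label{lattice}
Let $P\subseteq\R^E$ be a $\tau$-deep covering polytope. Then every prime factor of the index of $P$ is at most $L(\tau,n)$.
\end{theorem}

\subsection{From packings to lattices}\label{sec-reduction}

Let $A$ be an ideal matrix whose columns are labelled by $E$. A \emph{cover} is a subset of $E$ that meets every row; let $\cB$ be the family of covers. By the blocking theory of Lehman and Fulkerson \cite{Lehman,Fulkerson}, we have $\tau_c=\min\{c(B):B\in\cB\}$ and
\begin{equation}\label{dominant}
R:=\conv(\text{rows of $A$})+\R^E_+=\left\{x\geq\0: x(B)\geq 1\ \ \forall B\in\cB\right\}.
\end{equation}
Suppose that $\tau:=\tau_c\geq 1$. Among the integral vectors $w$ with $\0\leq w\leq c$ and $w/\tau\in R$, choose a minimal one. Let $P$ be the smallest face of $R$ containing $w/\tau$. Thus $P$ is obtained from $R$ by imposing $x_e=0$ whenever $w_e=0$, and $x(B)=1$ whenever $w(B)=\tau$.

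\begin{LE}\label{reduction}
$P$ is a $\tau$-deep covering polytope whose set $V$ of vertices consists of rows of $A$. The system
\begin{equation}\label{system}
\sum_{v\in V}y_v\,v=w,\qquad y\geq\0
\end{equation}
has a strictly positive solution, and each of its solutions is optimal for \eqref{packing}.
\end{LE}
\begin{proof}
We have $w\neq\0$. By minimality, every $e$ with $w_e>0$ belongs to a cover $B$ with $w(B)=\tau$. Hence $P$ is bounded, and any one of these covers can serve as $B_0$. The vertices of $P$ are vertices of $R$, so they are rows of $A$. As $w$ is integral, the point $w/\tau$ shows that $P$ is $\tau$-deep. This point lies in the relative interior of $P$, which gives a strictly positive solution to \eqref{system}. Finally, applying $h$ to \eqref{system} gives $\1^\top y=\tau$, and $w\leq c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, assuming Theorem~\ref{lattice}]
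If $\tau_c=0$, take $y=\0$. Otherwise, let $N$ be the index of the polytope $P$ above, and let $L:=L(\tau_c,n)$. Since $w\in Z(P)$, we have $Nw\in\Lambda(P)$. By Theorem~\ref{lattice}, the equations in \eqref{system} therefore have an $[L]$-adic solution. They define the affine hull of the polyhedron \eqref{system}, because that polyhedron has a strictly positive point. A nonempty rational polyhedron contains an $[L]$-adic point whenever its affine hull does \cite[Corollary 2.6]{DLP}, so Lemma~\ref{reduction} finishes the proof.
\end{proof}

\subsection{Good faces and good sets}\label{sec-good}

Fix a covering polytope $P$ and a prime $p$ dividing its index. From here until the end of Section~\ref{sec-subpoly}, \emph{face} and \emph{vertex} refer to nonempty faces and vertices of $P$. The finite abelian group $Z(P)/\Lambda(P)$ has a quotient of order $p$, so there is a nonzero homomorphism
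\[
\phi:Z(P)\to\Z/p\Z
\]
that vanishes on every vertex.

\begin{DE}
A face $F$ is \emph{good} if $\phi$ vanishes on $Z(F)$, and \emph{bad} otherwise. A set $S\subseteq E$ containing a vertex is \emph{good} or \emph{bad} according as the face $P[S]:=\{x\in P: x_e=0\ \forall e\notin S\}$ is good or bad.
\end{DE}

Every face of a good face is good. The polytope $P$ is bad, whereas a face $\{v\}$ is good because $Z(\{v\})=\Z v$. Each of the next three lemmas passes goodness upwards. The first is standard, and is the idea behind \cite[Theorem 5.1]{GT}.

\begin{LE}\label{step}
Let $F'$ be a good facet of a face $F$. Suppose that an integral linear form $s$ vanishes on $F'$, and that $1\leq s(v)<p$ for some vertex $v$ of $F$. Then $F$ is good.
\end{LE}
\begin{proof}
Comparing dimensions gives $\spn(F')=\spn(F)\cap\ker(s)$. Thus $s(v)z-s(z)v\in Z(F')$ for every $z\in Z(F)$. It follows that $s(v)\phi(z)=s(z)\phi(v)=0$, and $s(v)$ is invertible modulo~$p$.
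\end{proof}

\begin{LE}\label{same-support}
Let $G\subseteq F$ be faces with the same support $S$. If $G$ is good and $p$-deep, then $F$ is good.
\end{LE}
\begin{proof}
Pick $x\in G$ with $x_e\geq 1/p$ for all $e\in S$, and a chain of faces $G=F_0\subset F_1\subset\cdots\subset F_d=F$ in which each is a facet of the next. All of these faces have support $S$. Hence $F_{i-1}$ is obtained from $F_i$ by imposing $s_B=0$ for some $B\in\cB$. Since $x(B)=1$, we get $|B\cap S|\leq p$. A vertex $v$ of $F_i$ outside $F_{i-1}$ is contained in $S$, so $1\leq s_B(v)\leq p-1$. Now apply Lemma~\ref{step} for $i=1,\ldots,d$.
\end{proof}

The third lemma enlarges the support. It plays the part that the addition of an ear plays in matching theory \cite{Lovasz87}.

\begin{LE}\label{ear}
Let $S\subsetneq T\subseteq E$, where $S$ is good. Suppose that there is a face $F$ with support $T$ such that
\begin{enumerate}[\;\;(i)]
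\item $S$ is the union of at most $p-1$ vertices of $F$, and
\item every vertex of $F$ either is contained in $S$ or contains $T\setminus S$.
\end{enumerate}
Then $T$ is good.
\end{LE}
\begin{proof}
The set $H:=F\cap P[S]$ is a nonempty proper face of $F$, and it is good because $P[S]$ is. Let $G$ be a face of $F$ that has $H$ as a facet, and let $v$ be a vertex of $G$ outside $H$. By (ii), $v\supseteq T\setminus S$. Lemma~\ref{step}, with $s(x)=x_e$ for any $e\in T\setminus S$, shows that $G$ is good. The vertices in (i) together with $v$ are at most $p$ vertices of $G$ whose union is $T$. Their average shows that $G$ is $p$-deep. Both $G$ and $P[T]$ have support $T$, so $P[T]$ is good by Lemma~\ref{same-support}.
\end{proof}

By Lemma~\ref{same-support} with $G=\{v\}$, every vertex $v$ is also good when viewed as a subset of $E$. We need one more tool, the classical rounding of a fractional cover (see \cite{Lovasz75}).

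\begin{LE}\label{cover}
Let $\rho\geq 1$ be an integer and let $\emptyset\neq D\subseteq E$. Suppose that some subsets of $E$ carry positive weights of total at most $\rho$, and that for each $f\in D$ the subsets containing $f$ have total weight at least $1$. Then $D$ is contained in the union of at most $\rho\ell$ of these subsets.
\end{LE}
\begin{proof}
By averaging, any $D'\subseteq D$ has at least $|D'|/\rho$ of its elements in one of the subsets. Thus $\rho\ell$ greedy choices leave at most $n(1-1/\rho)^{\rho\ell}<1$ elements uncovered.
\end{proof}

\section{Bounding the prime factors of the index}\label{sec-bound}

In this section we prove Theorem~\ref{lattice}. We maintain a good set and a bad set, and bring them closer together while keeping the good set a union of few vertices.

\subsection{Jumps}

\begin{DE}
A \emph{jump} is a pair $(S,T)$ with $S\subseteq T\subseteq E$, where $S$ is a good set that is a union of vertices, and $T$ is a bad set. Its \emph{cost} is the least number of vertices whose union is $S$, and its \emph{size} is $|T\setminus S|$. The jump is \emph{simple} if $T=S\cup M$ for some vertex $M$.

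A vertex $v$ is \emph{partial} for the jump if $v\subseteq T$ and $v\not\supseteq T\setminus S$. For a real $t>0$, the jump is \emph{$t$-fine} if $|v\setminus S|\leq t$ for every partial vertex $v$.
\end{DE}

No set is both good and bad, so every jump has size at least $1$. A jump can be made fine at an additive increase in cost.

\begin{LE}\label{refine}
Let $t>0$. If there is a jump of cost $r$ and size $s$, then there is a $t$-fine jump of cost less than $r+s/t$. If the first jump is simple, then the second can be chosen to be simple.
\end{LE}
\begin{proof}
While the current jump $(S,T)$ has a partial vertex $v$ with $|v\setminus S|>t$, replace it by
\[
(S,\ S\cup v)\quad\text{if $S\cup v$ is bad},\qquad\qquad (S\cup v,\ T)\quad\text{if $S\cup v$ is good}.
\]
Both replacements decrease the size, so the process ends with a $t$-fine jump. Both preserve simplicity. The first leaves the cost unchanged. The second raises the cost by at most $1$ and lowers the size by more than $t$, so it occurs fewer than $s/t$ times.
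\end{proof}

\subsection{A bound independent of the weights}

\begin{theorem}\label{sqrt}
$p<2\sqrt n$.
\end{theorem}
\begin{proof}
Suppose that $p\geq 2\sqrt n$. For any vertex $u$, the pair $(u,E)$ is a jump of cost $1$. By Lemma~\ref{refine}, there is a $\sqrt n$-fine jump $(S,T)$ of cost $r<1+\sqrt n$. In particular $r\leq p-1$. Choose a minimal bad face $F$ with $P[S]\subseteq F\subseteq P[T]$.

\begin{claim}
Every vertex of $F$ either is contained in $S$ or contains $T\setminus S$.
\end{claim}
\begin{cproof}
Otherwise $F$ has a partial vertex $v$ outside $P[S]$. A proper face is the intersection of the facets containing it, so some facet $F'$ of $F$ contains $P[S]$ but not $v$. By the choice of $F$, this facet is good. If $F'$ is defined by $x_e=0$, then $v_e=1$. If it is defined by $s_B=0$, then $B$ has exactly one element in each of the $r$ vertices whose union is $S$. In that case $|B\cap S|\leq r$, and
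\[
1\leq s_B(v)\leq |B\cap S|+|v\setminus S|-1\leq r+\sqrt n-1<p.
\]
Either way, Lemma~\ref{step} shows that $F$ is good, a contradiction.
\end{cproof}

Since $F$ is bad, it has a vertex outside $P[S]$, and so its support is $T$. Lemma~\ref{ear} now shows that $T$ is good, a contradiction.
\end{proof}

\subsection{Shrinking a fine jump}

The next lemma is the main step. Take a simple jump in which all partial vertices are small, and fix an element $e\in T\setminus S$. Starting from a weighted sum of the vertices that define the jump, we try to subtract one unit of partial vertices containing $e$. If this succeeds, then few entries in $T\setminus S$ decrease along with the entry at $e$, and those entries form a much smaller jump. If it fails, then we reach a face to which Lemma~\ref{ear} can be applied.

\begin{LE}\label{shrink}
Suppose that there is a simple $t$-fine jump of cost $r$, and that $p>6r\ell$. Then there is a simple jump of cost at most $7r\ell$ and size at most $2t$.
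\end{LE}
\begin{proof}
Let $(S,T)$ be the given jump. Write $S=u_1\cup\cdots\cup u_r$ and $T=S\cup M$, where $u_1,\ldots,u_r,M$ are vertices. Let $X:=T\setminus S$, fix $e\in X$, and let $W$ be the set of partial vertices containing $e$. Choose $\lambda\in\R^W_+$ that maximizes $\omega:=\sum_{v\in W}\lambda_v$ subject to
\begin{equation}\label{push}
\omega\leq 1\qquad\text{and}\qquad z:=2(u_1+\cdots+u_r)+M-\sum_{v\in W}\lambda_v v\ \in\ \cone(P[T]).
\end{equation}
The feasible region is compact and contains $\lambda=\0$, so the maximum is attained. We have
\begin{equation}\label{entries}
z_e=1-\omega,\qquad z_f\geq 2-\omega\quad (f\in S),\qquad z_f=1-\sum_{v\in W:\,f\in v}\lambda_v\quad (f\in X).
\end{equation}
Let $G$ be the smallest face containing $z/h(z)$, so that $G\subseteq P[T]$. Let
\[
D:=\left\{f\in T: z_f\geq z_e+\tfrac12\right\}.
\]
By \eqref{entries}, $S\subseteq D$.

\begin{claim}
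There are vertices $v_1,\ldots,v_m$ of $G$, with $m\leq 6r\ell$, whose union $S'$ contains $D$ but not $e$.
\end{claim}
\begin{cproof}
Write $z=\sum_v\mu_v v$ as a nonnegative combination of vertices of $G$. Then $\sum_v\mu_v=h(z)\leq 2r+1\leq 3r$. For each $f\in D$, the vertices that contain $f$ but not $e$ have total weight at least $z_f-z_e\geq\frac12$. Apply Lemma~\ref{cover} to the vertices that avoid $e$, with weights $2\mu_v$ and $\rho=6r$.
\end{cproof}

\begin{claim}
We may assume that $S'$ is good.
\end{claim}
\begin{cproof}
Let $S_i:=S\cup v_1\cup\cdots\cup v_i$, so that $S_0=S$ and $S_m=S'$. If $S'$ is bad, then $(S_{i-1},S_i)$ is a simple jump for some $i$, and its cost is at most $r+m\leq 7r\ell$. The vertex $v_i$ avoids $e$, so it is partial for $(S,T)$. Hence the new jump has size at most $|v_i\setminus S|\leq t$, and the lemma holds.
\end{cproof}

As $S\subseteq S'\subseteq T=S'\cup M$, the pair $(S',T)$ is now a simple jump of cost at most $m$. It remains to bound its size.

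\begin{claim}
$\omega=1$.
\end{claim}
\begin{cproof}
Suppose that $\omega<1$. The vector $z$ lies in the relative interior of $\cone(G)$, so a small multiple of any vertex of $G$ can be subtracted from it without leaving that cone. By the maximality of $\omega$, no vertex of $G$ belongs to $W$. In other words, every vertex of $G$ that contains $e$ contains all of $X$. Such a vertex $M'$ exists, because $z_e>0$.

It follows that the inequalities $x_f\geq x_e$, for $f\in X$, are valid for $G$. Since $e\in T\setminus S'\subseteq X$, the set
\[
F:=\left\{x\in G: x_f=x_e\ \ \forall f\in T\setminus S'\right\}
\]
is a face. It contains $v_1,\ldots,v_m$, which are disjoint from $T\setminus S'$, and it contains $M'$, which includes $T\setminus S'$. Thus $F$ has support $T$, and $S'$ is the union of $m\leq p-1$ of its vertices. By the definition of $F$, each of its vertices either is contained in $S'$ or contains $T\setminus S'$. Lemma~\ref{ear}, applied to $S'\subsetneq T$, shows that $T$ is good, a contradiction.
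\end{cproof}

By Claim 3 we have $z_e=0$. Each $f\in T\setminus S'$ lies in $X\setminus D$, so $z_f<\frac12$. Using \eqref{entries} and the fact that $(S,T)$ is $t$-fine, we obtain
\[
\tfrac12\,|T\setminus S'|\ \leq\ \sum_{f\in X}(1-z_f)\ =\ \sum_{v\in W}\lambda_v\,|v\cap X|\ \leq\ t.
\]
Hence $(S',T)$ has size at most $2t$.
\end{proof}

\subsection{The subpolynomial bound}\label{sec-subpoly}

\begin{theorem}\label{subpoly}
If $P$ is $\tau$-deep, then $p\leq(7\ell)^{k+1}(\tau+n^{1/k})$ for every integer $k\geq 1$.
\end{theorem}
\begin{proof}
Let $q:=\lceil n^{1/k}\rceil\leq 2n^{1/k}$, and define
\[
r_0:=\tau\ell,\qquad r_{j+1}:=7\ell\,(r_j+2q),\qquad s_j:=\frac{n-1}{q^j}.
\]
Summing a geometric series gives
\[
r_k=(7\ell)^k\,\tau\ell+2q\sum_{j=1}^k(7\ell)^j\ \leq\ (7\ell)^k\left(\tau\ell+\tfrac73\,q\right)\ \leq\ (7\ell)^{k+1}\bigl(\tau+n^{1/k}\bigr).
\]
It therefore suffices to show that $p\leq r_k$. Suppose that $p>r_k$.

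\begin{claim}
For $j=0,\ldots,k$, there is a simple jump of cost at most $r_j$ and size at most $s_j$.
\end{claim}
\begin{cproof}
Take $x\in P$ with $x_e\geq 1/\tau$ on $\supp(P)$, and write $\tau x$ as a nonnegative combination of vertices. The coefficients add up to $\tau$. By Lemma~\ref{cover}, $\supp(P)$ is the union of at most $\tau\ell$ vertices. Add these vertices one at a time. The first union is good and the last is bad, so two consecutive unions form a simple jump. Its cost is at most $r_0$ and its size is at most $n-1=s_0$.

Now suppose that the claim holds for some $j<k$, and let $t:=s_j/(2q)$. Lemma~\ref{refine} gives a simple $t$-fine jump of cost $r\leq r_j+2q$. Since $6r\ell\leq r_{j+1}\leq r_k<p$, Lemma~\ref{shrink} applies. It gives a simple jump of cost at most $7r\ell\leq r_{j+1}$ and size at most $2t=s_{j+1}$.
\end{cproof}

However, $s_k<1$, while every jump has size at least $1$. This is a contradiction.
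\end{proof}

Theorems~\ref{sqrt} and~\ref{subpoly} together prove Theorem~\ref{lattice}, and with it Theorem~\ref{main}.

\subsection{Unique optimal packings}

When the optimal packing is unique, a direct argument removes the dependence on $n$.

\begin{theorem}\label{unique}
Let $A$ be ideal, let $\tau:=\tau_c\geq 2$, and suppose that \eqref{packing} has a unique optimal solution $y$. Then $y$ is $[2\tau-2]$-adic.
\end{theorem}
\begin{proof}
Take $w$ and $P$ as in Section~\ref{sec-reduction}. By Lemma~\ref{reduction}, $y$ is the only solution to \eqref{system} and is positive on $V$. Hence $P$ is a simplex, and we may assume that it is not a point. Let $p$ be a prime, let $U$ be the set of vertices $v$ such that $p$ divides the denominator of $y_v$, and suppose that $U\neq\emptyset$.

Let $v\in U$. The facet opposite $v$ is not defined by an equation $x_e=0$, for then $y_v=w_e\in\Z$. So it is defined by $s_B=0$ for some cover $B$. Let $g:=s_B(v)=|B\cap v|-1$. Applying $s_B$ to \eqref{system} gives $g\,y_v=w(B)-\tau$. Thus $p$ divides $g$. As $w(B)\geq g+1$, we also get
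\[
y_v\ \geq\ 1-\frac{\tau-1}{g}\ \geq\ 1-\frac{\tau-1}{p}.
\]
For each $e\in B\cap v$, the integrality of $w_e$ implies that $e$ lies in a second vertex of $U$. These vertices are distinct, since every vertex other than $v$ meets $B$ exactly once. Hence $|U|\geq g+2\geq p+2$. The displayed bound holds for every vertex in $U$, so $\tau\geq(p+2)\bigl(1-\frac{\tau-1}{p}\bigr)$. This rearranges to $p\leq 2\tau-2$.
\end{proof}

\section{An algorithm for implicitly given matrices}\label{sec-algorithm}

If $A$ is given explicitly, then the algorithm of \cite[\S3]{DLP} finds the solution promised by Theorem~\ref{main}. Most ideal matrices of interest have exponentially many rows. In that case the proofs above tell us which rows to generate.

\begin{theorem}\label{algorithm}
Suppose that an ideal matrix $A$ is given by an oracle that returns a row of minimum weight for any nonnegative rational weights on the columns. Given $c\in\Z^n_+$, an $[L(\tau_c,n)]$-adic optimal solution to \eqref{packing} can be found in oracle time polynomial in $n$ and the encoding size of $c$.
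\end{theorem}
\begin{proof}
The oracle optimizes over the polyhedron $R$ in \eqref{dominant}. By \cite[Chapter 6]{GLS}, we can then do the following in polynomial time, for $R$ and for its faces: optimize, test membership, compute the affine hull and a relative interior point, write a point of a bounded face as a convex combination of vertices, and separate an outside point of the affine hull by a facet.

In particular, let $g,x$ be points of a face $F$. By separating $g+\epsilon(g-x)$, for a sufficiently small $\epsilon>0$ of polynomial encoding size, we find a facet of $F$ that contains $g$ but not $x$, whenever one exists. Repeating this yields the smallest face containing a given point, and a chain of facets between any two nested faces.

\medskip\noindent{\em {\bf Step 1}: Find $P$ and a first set of vertices.}
Compute $\tau_c$ by binary search; we may assume that $\tau_c\geq 1$. Obtain $w$ by lowering the entries of $c$ one at a time, again by binary search, and compute $P$. Take a full chain of faces $F_0\subset\cdots\subset F_d=P$, and let $V'$ consist of the vertex $F_0$ and one vertex of each $F_i$ outside $F_{i-1}$. The linear form defining $F_{i-1}$ in $F_i$ takes a value between $1$ and $n$ at the chosen vertex. The index in $Z(P)$ of the lattice $\Lambda'$ generated by $V'$ divides the product of these values. So it is at most $n^n$, and it can be factored by trial division.

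\medskip\noindent{\em {\bf Step 2}: Remove the large primes.}
Suppose that a prime $p>L(\tau_c,n)$ divides $[Z(P):\Lambda']$. Using the Hermite normal form, compute a nonzero homomorphism $\phi:Z(P)\to\Z/p\Z$ that vanishes on $V'$, and define good and bad faces with respect to $\phi$. We can test whether a face $F$ is good by computing a basis of $Z(F)$.

The assumption that $\phi$ vanishes on \emph{all} vertices was used in Sections~\ref{sec-good}--\ref{sec-subpoly} only to show that a face $\{v\}$ is good, and in Lemma~\ref{step}. Thus, if we carry out the proof of Theorem~\ref{sqrt} or of Theorem~\ref{subpoly}, then in place of a contradiction we obtain a vertex $v$ with $\phi(v)\neq 0$. This takes polynomial time, for the following reasons.
\begin{itemize}
\item A partial vertex of a face $F\subseteq P[T]$ that maximizes $|v\setminus S|$ is found by optimizing over $F\cap\{x:x_f=0\}$ for each $f\in T\setminus S$. Lemma~\ref{refine} makes at most $n$ replacements.
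\item In Theorem~\ref{sqrt} we need not find a minimal bad face. Start from $F=P[T]$, and replace $F$ by the facet $F'$ of Claim 1 for as long as that facet is bad.
\item We can optimize over $\conv(W)$, since $W$ consists of the vertices of the faces $P[T]\cap\{x:x_e=1,\ x_f=0\}$ for $f\in X$. Hence we can separate over both cones in \eqref{push}, and solve that program with $\sum_v\lambda_v v$ as the variable.
\item The greedy procedure in Lemma~\ref{cover} stops after at most $n$ choices. Only values $k\leq\log_2 n$ matter in the definition of $L(\tau_c,n)$.
\end{itemize}
Add $v$ to $V'$. The index is replaced by a proper divisor, so Step 2 is repeated at most $n\log_2 n$ times.

\medskip\noindent{\em {\bf Step 3}: Solve the explicit system.}
Let $x:=w/\tau_c$, and let $\bar v$ be the average of $V'$. Since $x$ is in the relative interior of $P$, we can write $x+\epsilon(x-\bar v)$, for a small $\epsilon>0$, as a convex combination of at most $n$ vertices with positive coefficients. Add these vertices to $V'$. The system \eqref{system} restricted to $V'$ now has a strictly positive solution, and its equations have an $[L(\tau_c,n)]$-adic solution. The feasibility algorithm of \cite[\S3.1]{DLP} returns a nonnegative $[L(\tau_c,n)]$-adic solution, which is optimal by Lemma~\ref{reduction}.
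\end{proof}

\section{Examples with large prime factors}\label{sec-examples}

The examples in this section concern the class of covering polytopes. We do not claim that, for odd $p$, they arise from ideal matrices.

\begin{EG}\label{grid}
For every prime $p$, there is a $p$-deep covering polytope on $n=p^2+2$ elements whose index is divisible by $p$.
\end{EG}
\begin{proof}
Let $E$ consist of the cells of a $p\times p$ grid and two further elements $a,b$. Let $R_i$ be row $i$ together with $a$, and let $K_j$ be column $j$ together with $b$. These $2p$ sets have size $p+1$, and any two of them share exactly one element. Hence they are linearly independent, and their convex hull $P$ is a simplex in the hyperplane $x_a+x_b=1$. If $x\in\aff(P)$ has barycentric coordinate $\beta$ at a vertex $v$, then $x(v)=1+p\beta$. So the inequalities $x(v)\geq 1$ define $P$ within its affine hull, and $P$ is a covering polytope.

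The vector
\[
w:=\frac1p\sum_i R_i+\frac{p-1}{p}\sum_j K_j
\]
equals $1$ on every cell and on $a$, and equals $p-1$ on $b$. Since $w/p\in P$, the polytope is $p$-deep. By linear independence, $w$ has order $p$ in $Z(P)/\Lambda(P)$.
\end{proof}

We may add elements whose coordinates are fixed at zero. By Bertrand's postulate, for all $\tau\geq 2$ and $n\geq 6$ some $\tau$-deep covering polytope on $n$ elements therefore has a prime factor $\Omega(\min\{\tau,\sqrt n\})$ in its index. Thus Theorem~\ref{sqrt} is tight up to a constant factor, and Theorem~\ref{lattice} is tight up to a factor $n^{o(1)}$ for every $\tau\geq 2$. The second example shows that some dependence on $n$ must remain.

\begin{EG}\label{cross}
For every odd prime $p$, there is a $2$-deep covering polytope on at most $2^{2p^2}$ elements whose index is divisible by $p$.
\end{EG}
\begin{proof}
Let $d:=2p^2$ and $E:=\{\sigma\in\{\pm1\}^d:\1^\top\sigma\equiv 0 \pmod p\}$. For $y\in\R^d$, define $x^y\in\R^E$ by $x^y_\sigma:=\frac12(1+\sigma^\top y)$. Let $\cA:=\{x^y:y\in\R^d\}$ and $P:=\{x^y:\|y\|_1\leq 1\}$. The vertices of $P$ are the $0,1$ vectors $x^{\pm e_i}$, where $e_1,\ldots,e_d$ are the unit vectors. The subspace $\cA$ lies in the hyperplane $x_{\1}+x_{-\1}=1$, and $\frac12\1\in P$.

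To see that $P$ is a covering polytope, we express the inequality $\sigma^\top y\geq -1$ in the required form, for each $\sigma\in\{\pm1\}^d$. If $\sigma\in E$, it reads $x_\sigma\geq 0$. Otherwise, choose $\gamma\not\equiv 0$ with $2\gamma\equiv\1^\top\sigma\pmod p$. At least $p^2$ entries of $\sigma$ have the same sign. Among their positions, choose $p+1$ disjoint sets, each of size at most $p-1$, on each of which $\sigma$ sums to $\gamma$ modulo $p$. The remaining positions form one more set with sum $\gamma$ modulo $p$. Negating $\sigma$ on one of these $p+2$ sets gives an element of $E$. Let $B$ consist of the $p+2$ elements obtained in this way. They add up to $p\sigma$, so
\[
x^y(B)=1+\tfrac p2\,(1+\sigma^\top y),
\]
and the inequality reads $x(B)\geq 1$. This also shows that $E$ spans $\R^d$.

Finally, define $z\in\Z^E$ by $z_\sigma:=\1^\top\sigma/p$. Then $pz=\sum_i(x^{e_i}-x^{-e_i})\in\Lambda(P)$. If $z$ were in $\Lambda(P)$, then $h(z)=0$ would give $z_\sigma=\frac12\sigma^\top y$ for some $y\in\Z^d$ and all $\sigma\in E$. This forces $y=\frac2p\1$, which is not integral. Hence $z$ has order $p$ in $Z(P)/\Lambda(P)$.
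\end{proof}

\section{Concluding remarks and future research}\label{sec-conclusion}

We showed that the primes up to $\min\{\tau_c\cdot n^{o(1)},\,2\sqrt n\}$ suffice to solve the fractional packing problem of any ideal matrix, and that such a solution can be computed from an optimization oracle. Idealness entered the existence proof only through the integrality of one face of the polyhedron \eqref{dominant}. The examples show how far that information can take us, and they suggest three questions.

First, for $\tau$-deep covering polytopes with $\tau\geq2$ fixed, the largest possible prime factor of the index lies between $\Omega(\sqrt{\ln n})$ and $e^{O(\sqrt{\ln n\ln\ln n})}$. Is it polylogarithmic in $n$? The loss in our argument comes from Lemma~\ref{shrink}, which multiplies the cost in each round.

Secondly, is there a bound for \eqref{packing} that depends only on $\tau_c$? Example~\ref{cross} rules this out for the whole index of a covering polytope. A packing, however, depends only on the order of the single vector $w$ in $Z(P)/\Lambda(P)$, and Theorem~\ref{unique} bounds the prime factors of this order when $P$ is a simplex.

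Thirdly, a bound independent of both $\tau_c$ and $n$, as in Seymour's conjecture, would have to exclude faces like Example~\ref{grid} for large $p$. Since these polytopes are integral, the obstruction must come from the rest of the polyhedron. It would be interesting to identify it in general.

\end{document}
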